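# Sharp limits on the partitioning procedure for polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The partitioning procedure of Kleniati, Parpas and Rustem is a Benders decomposition for polynomial optimization whose multipliers are polynomials in the subproblem variables. We ask how many iterations it needs to reach accuracy $\varepsilon$ with $k$ master variables, and how much a better choice of multipliers can save. If the subproblems are feasible and their multipliers have bounded degree and size, the worst case is $\Theta(\varepsilon^{-k})$. No choice of multipliers, of any degree, brings the worst case below order $\varepsilon^{-k/2}$. Under the same boundedness assumption this limit is attained, by a closed-form correction of whatever multipliers the solver returns. Neither convexity, nor smoothness of the value function, nor uniqueness of the multipliers is needed. Further examples show that neither the degree bound nor the size bound can be dropped from this result, and that Slater's condition alone does not guarantee termination.

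**Keywords** Polynomial optimization · Benders decomposition · Lower bounds · Sum of squares · Yomdin–Gromov lemma

## 1 Introduction

Decomposition is attractive when a hard problem becomes manageable once a few variables are fixed. Its cost then depends on how many values of those variables must be tried.

Let $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^k$ be compact semialgebraic sets, and take a feasible polynomial optimization problem (POP):

$$
\begin{aligned}
p^*=\min_{x\in X,\;y\in Y}\ & p(x,y)\\
\text{s.t. }\ & g_i(x,y)\ge0,\quad i=1,\dots,m,\\
& h_j(x,y)=0,\quad j=1,\dots,r.
\end{aligned}\tag{1}
$$

Kleniati, Parpas and Rustem [9] carry the generalized Benders decomposition [5] over to (1), with functional multipliers as in Wolsey [15]. They fix $y$, obtain polynomials in $x$ from a Positivstellensatz certificate for the subproblem, and use these to form a cut in $y$. They prove termination for every tolerance $\varepsilon>0$ when all subproblems are feasible and the optimal multipliers are uniformly bounded [9, Theorem 8]. They also state that Slater's condition implies this boundedness [9, Corollary 1]. No rate is given, and finite convergence is left open.

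The closest quantitative work is that of Zhang and Sun [17]. For a fixed number of stages, their Benders-type method for nonconvex problems takes $O(\varepsilon^{-k})$ iterations, and they prove a matching lower bound with Lipschitz data. The exponent $k$ arises because the error of a cut grows linearly with the distance from its trial point. Kannan and Barton [8] find the same first-order behaviour in reduced-space branch and bound. The exponent $k/2$ is classical in convex approximation [2,4]. To our knowledge, it has not been obtained for a Benders method on nonconvex polynomial problems, whose value functions can have both convex and concave kinks.

**Contribution** We show that $k/2$ is the exact limit for cuts of the form used in [9].

1. For each $d$ there is a problem on which constant multipliers solve every subproblem exactly, yet multipliers of degree less than $d$ need $\Omega(\varepsilon^{-k})$ cuts. Arbitrary multipliers need $\Omega(\varepsilon^{-k/2})$ cuts on the same problem (Theorem 5).
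2. If the solver returns multipliers of bounded degree and of size at most $R$, an explicit *damping* of them makes the procedure stop in $O((1+R/\varepsilon)^{k/2})$ iterations (Theorem 3). The solver may choose its multipliers adversarially. For $k\ge3$, the bound extends to averages of many feasible subproblems, with a constant independent of their number (Theorem 4).
3. The dependence on $R$ is sharp, and the degree bound is necessary for the damped procedure (Theorem 6 and Proposition 2).
4. There is a two-variable problem, with a Slater point and an exact certificate for every subproblem, on which no run terminates for $\varepsilon\le1/2$ unless it starts at the solution (Theorem 7). This disproves [9, Corollary 1]. We prove a corrected version for fixed degree.

The damping formulas resemble the multiplier updates of Hestenes [7] and Polyak [12], applied here to polynomials instead of at a point. Comparing points together with their multipliers is the idea behind [2,4]. Our difficulty is that the multipliers range over a set whose dimension may far exceed $k$. We remove those extra dimensions with the cellular form of the Yomdin–Gromov lemma [1].

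We count cuts and iterations, not the work needed to solve a master problem, and the constants in our upper bounds are not explicit. Methods whose multipliers also depend on $y$, such as [11,18], lie outside the scope of the lower bounds.

Section 2 recalls the cuts and the parametrization theorem. Section 3 derives and analyses the damped procedure. Section 4 contains the lower bounds, and Sect. 5 concludes.

**Notation** We write $\Sigma^2$ for the sums of squares in $\mathbb R[x]$ and $|\cdot|$ for the Euclidean norm. For a polynomial or a vector of polynomials $a$, we put $\|a\|=\max\{|a(x)|:x\in[-1,1]^{n_1}\}$. The *format* of a semialgebraic set consists of the number of variables and the number and degrees of the polynomials describing it. The format of a function is that of its graph. The format of (1) consists of $m$, $r$, the degrees of the data, and the formats of $X$ and $Y$.

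## 2 Cuts and parametrizations: relevant theory

We assume that $X\times Y\subseteq[-1,1]^{n_1+k}$ and that $|g_i|,|h_j|\le1$ on this cube. This can be arranged by scaling the variables and constraints, which does not change the available cuts. The examples in Sect. 4 are written before scaling.

Let $v(y)$ be the optimal value of (1) with $y$ fixed, and let $V=\{y:v(y)<\infty\}$. A *multiplier* is a tuple $\lambda=(\sigma_1,\dots,\sigma_m,t_1,\dots,t_r)$ with $\sigma_i\in\Sigma^2$ and $t_j\in\mathbb R[x]$. Its *degree* is the largest degree of an entry, and its *size* is the largest norm $\|\cdot\|$ of an entry. Put

$$
L_\lambda(x,y)=p(x,y)-\sum_{i=1}^m\sigma_i(x)g_i(x,y)-\sum_{j=1}^r t_j(x)h_j(x,y),
\qquad
\varphi_\lambda(y)=\min_{x\in X}L_\lambda(x,y).\tag{2}
$$

Since $\varphi_\lambda\le v$, the *optimality cut* $z\ge\varphi_\lambda(y)$ is valid. We call $\lambda$ *optimal* at $\hat y$ if $\varphi_\lambda(\hat y)=v(\hat y)$. Under the archimedean assumption of [9], Putinar's theorem [13] gives multipliers arbitrarily close to optimal, and semidefinite relaxations compute them [10].

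The cuts of [9] subtract a further term $\sigma_0(x)\in\Sigma^2$ inside the minimum. This can only weaken a cut, so our lower bounds cover those cuts too. We do not consider the surrogates in the footnotes of [9], which freeze $x$ at one point.

Feasibility cuts have the same form. Replace $p$ by $0$, and replace the $g_i$ by the products $g_I=\prod_{i\in I}g_i$ over nonempty $I\subseteq\{1,\dots,m\}$. Write $\varphi^{\rm feas}_\lambda$ for the resulting function (2). Then $\varphi^{\rm feas}_\lambda\le0$ on $V$, while a Stengle certificate [14] for an infeasible $\hat y$ gives $\varphi^{\rm feas}_\lambda(\hat y)\ge1$.

**Definition 1** A finite set $\Lambda$ of multipliers is an *$\varepsilon$-certificate* if $\max_{\lambda\in\Lambda}\varphi_\lambda(y)\ge p^*-\varepsilon$ for all $y\in Y$.

When $Y\subseteq V$, a run that stops with tolerance $\varepsilon$ has produced an $\varepsilon$-certificate, with at most one member per iteration. A lower bound on certificates therefore holds for every way of choosing trial points and multipliers.

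Besides the Tarski–Seidenberg theorem, we use the following version of the lemma of Yomdin [16] and Gromov [6].

**Theorem 1** (Cellular parametrization [1]; see also [3]) *Every semialgebraic set $\Gamma\subseteq(0,1)^\ell$ is covered by the images of finitely many $C^1$ maps $\psi:Q\to\Gamma$ with the following properties.*

1. *The domain $Q$ is a product of $\ell$ factors, each equal to $(0,1)$ or $\{0\}$.*
2. *The $i$th component of $\psi$ depends only on the first $i$ arguments, and is strictly increasing in the $i$th.*
3. *All first partial derivatives of $\psi$ are at most $1$ in absolute value.*

The number of maps can be bounded in terms of the format of $\Gamma$ alone. Indeed, the sets of a given format are the fibres of finitely many semialgebraic families. Map the parameters semialgebraically into $(0,1)$, list them first, and apply Theorem 1 to the total space. By property 2, fixing the parameters fixes the corresponding arguments of each map.

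## 3 Partitioning procedure with damped multipliers

### 3.1 Derivation of the damped cuts

Given a multiplier $\lambda$ and a trial point $\hat y$, define the *damping* $\tilde\lambda$ of $\lambda$ at $\hat y$ by

$$
\tilde\sigma_i(x)=\sigma_i(x)\bigl(1-g_i(x,\hat y)\bigr)^2,
\qquad
\tilde t_j(x)=t_j(x)-\|t_j\|\,h_j(x,\hat y).\tag{3}
$$

These are again polynomials in $x$ alone, and $\tilde\sigma_i\in\Sigma^2$. So $\tilde\lambda$ gives a valid cut of the form (2). The purpose of (3) is to make the error of this cut quadratic.

**Lemma 1** *Let $\mu,\mu',f,\hat f\in\mathbb R$, $\rho,\beta\ge0$ and $\theta\in[1,3]$. Suppose that $|f|\le1$ and $|\mu'-\mu|\le2\rho\beta+\beta^2$. Then $\tilde\mu=\mu-\theta\rho^2\hat f$ satisfies*

$$
(\mu'-\tilde\mu)f\ \ge\ -3\beta^2-\tfrac32\rho^2(f-\hat f)^2 .
$$

*Proof* Since $2\hat ff\ge f^2-(f-\hat f)^2$, we have

$$
\begin{aligned}
(\mu'-\tilde\mu)f&=(\mu'-\mu)f+\theta\rho^2\hat ff\\
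&\ge-2\rho\beta|f|-\beta^2+\tfrac12\rho^2f^2-\tfrac32\rho^2(f-\hat f)^2 .
\end{aligned}
$$

Finally, $\tfrac12\rho^2f^2-2\rho\beta|f|\ge-2\beta^2$. □

Both formulas in (3) have the form in Lemma 1. For an inequality, take $\rho^2=\sigma_i(x)$ and $\theta=2-g_i(x,\hat y)$. For an equality, take $\rho^2=\|t_j\|$ and $\theta=1$. The case $\beta=0$, $f=\hat f$ gives $\varphi_{\tilde\lambda}(\hat y)\ge\varphi_\lambda(\hat y)$. Thus damping turns an optimal multiplier into another optimal multiplier.

The next theorem is the main step. Its exponent does not involve the number of coefficients of a multiplier.

**Theorem 2** (Classes of cuts) *Let $u$ be a real-valued semialgebraic function on a set $U\subseteq Y$, let $D\in\mathbb N$, and let $R,\tau>0$. Call $(y,\lambda)$ admissible if $y\in U$, $\lambda$ has degree at most $D$ and size at most $R$, and $\varphi_\lambda(y)\ge u(y)$.*

*The admissible pairs can be divided into at most $C(1+R/\tau)^{k/2}$ classes with the following property. If $(\hat y,\lambda)$ and $(y,\lambda'')$ lie in the same class, then the damping $\tilde\lambda$ of $\lambda$ at $\hat y$ satisfies*

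$$
\varphi_{\tilde\lambda}(y)\ge u(y)-\tau .\tag{4}
$$

*The constant $C$ depends only on $D$ and on the formats of (1) and $u$.*

*Proof* All constants below depend only on these quantities.

*Coordinates.* Let $M$ be the dimension of the space of polynomials in $x$ of degree at most $\lfloor D/2\rfloor$. Every multiplier of degree at most $D$ and size at most $R$ can be written as

$$
\sigma_i=R\,|a_i|^2,\qquad t_j=R\,\|s_j\|\,s_j,\qquad \|a_i\|\le1,\quad\|s_j\|\le1 .\tag{5}
$$

Here $a_i$ is a vector of $M$ polynomials of degree at most $\lfloor D/2\rfloor$, and $s_j$ has degree at most $D$. Let $\zeta$ list the coefficients of all $a_i$ and $s_j$ in bases that are orthonormal for the uniform probability measure on $[-1,1]^{n_1}$. Its entries lie in $[-1,1]$. Write $\lambda(\zeta)$ for the multiplier (5).

Let $\Gamma\subseteq[-1,1]^\ell$ be the set of $(y,\zeta)$ that obey the norm bounds in (5) and make $(y,\lambda(\zeta))$ admissible. By Tarski–Seidenberg, $\Gamma$ is semialgebraic. Its format is bounded independently of $R$, which enters only as a coefficient.

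Apply Theorem 1 to the image of $\Gamma$ under the coordinatewise map $w\mapsto(w+2)/4$, with the $y$-coordinates listed first. Scaling back, we cover $\Gamma$ by at most $C_1$ charts of the form

$$
\psi(\alpha,\gamma)=\bigl(y(\alpha),\,\zeta(\alpha,\gamma)\bigr),\qquad(\alpha,\gamma)\in Q'\times Q'',\quad Q'\subseteq[0,1)^k .
$$

Their domains are convex, and their partial derivatives are bounded by $4$.

*Classes.* Divide $[0,1)^k$ into cubes of side $\delta$, where $1/\delta$ is an integer chosen below. For each admissible pair, select one representation (5), one chart containing it, and one preimage $(\alpha,\gamma)$. Classify the pair by its chart and by the cube containing $\alpha$. The value of $\gamma$ is not recorded, so there are at most $C_1\delta^{-k}$ classes.

Take two pairs $(\hat y,\lambda)$ and $(y,\lambda'')$ in one class, with preimages $(\alpha,\gamma)$ and $(\alpha',\gamma'')$. The mixed point $(\alpha',\gamma)$ also lies in the domain of the chart. Put $\zeta=\zeta(\alpha,\gamma)$, $\zeta'=\zeta(\alpha',\gamma)$ and $\lambda'=\lambda(\zeta')$. Since $\psi(\alpha',\gamma)=(y,\zeta')$ belongs to $\Gamma$,

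$$
\varphi_{\lambda'}(y)\ge u(y),\qquad |y-\hat y|_\infty\le4k\delta,\qquad|\zeta'-\zeta|_\infty\le4k\delta .\tag{6}
$$

So there is an admissible multiplier at $y$ close to $\lambda$, even though $\lambda''$ may be far from $\lambda$.

*Comparison.* By (6) and the equivalence of norms, $\|a_i'-a_i\|$ and $\|s_j'-s_j\|$ are at most $b=C_2\delta$. Hence, for $x\in X$,

$$
|\sigma_i'(x)-\sigma_i(x)|\le R\bigl(2|a_i(x)|\,b+b^2\bigr),\qquad
|t_j'(x)-t_j(x)|\le R\bigl(2\|s_j\|\,b+b^2\bigr).
$$

These are the hypotheses of Lemma 1 with $\beta=b\sqrt R$, and with $\rho^2=\sigma_i(x)$ or $\rho^2=\|t_j\|$. In both cases $\rho^2\le R$.

Each constraint polynomial $f$ has bounded degree and is bounded by $1$ on the cube. Markov's inequality and (6) give $|f(x,y)-f(x,\hat y)|\le C_3\delta$. Summing Lemma 1 over the constraints, we obtain for all $x\in X$

$$
\begin{aligned}
L_{\tilde\lambda}(x,y)-L_{\lambda'}(x,y)
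&=\sum_i(\sigma_i'-\tilde\sigma_i)(x)\,g_i(x,y)+\sum_j(t_j'-\tilde t_j)(x)\,h_j(x,y)\\
&\ge-C_4R\delta^2 .
\end{aligned}
$$

Therefore $\varphi_{\tilde\lambda}(y)\ge u(y)-C_4R\delta^2$. Taking $1/\delta=\lceil(C_4R/\tau)^{1/2}\rceil$ gives both (4) and the stated number of classes. □

### 3.2 Algorithm

Algorithm 1 is the procedure of [9] with three changes. The term $\sigma_0$ is omitted, the multipliers may be slightly suboptimal, and they are damped before use.

**Algorithm 1** Damped partitioning procedure

**Step 1** Choose $\varepsilon\in(0,1]$ and $y^1\in Y\cap V$. Set $\nu=1$, $\mathrm{LB}=-\infty$ and $\mathrm{UB}=\infty$.

**Step 2** Solve the subproblem at $y^\nu$.

- **Step 2.1** If it is feasible, obtain any multiplier $\lambda^\nu$ with $\varphi_{\lambda^\nu}(y^\nu)\ge v(y^\nu)-\varepsilon/2$. Set $\mathrm{UB}=\min\{\mathrm{UB},v(y^\nu)\}$, and stop if $\mathrm{LB}\ge\mathrm{UB}-\varepsilon$. Otherwise damp $\lambda^\nu$ at $y^\nu$ and add the cut $z\ge\varphi_{\tilde\lambda^\nu}(y)$.
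- **Step 2.2** If it is infeasible, obtain any multiplier $\lambda^\nu$ with $\varphi^{\rm feas}_{\lambda^\nu}(y^\nu)\ge1$. Damp it at $y^\nu$, using $g_I$ in place of $g_i$, and add the cut $0\ge\varphi^{\rm feas}_{\tilde\lambda^\nu}(y)$.

**Step 3** Minimize $z$ over $Y\times\mathbb R$ subject to all cuts, and let $(y^{\nu+1},\mathrm{LB})$ be any solution. Stop if $\mathrm{LB}\ge\mathrm{UB}-\varepsilon$. Otherwise increase $\nu$ by one and return to Step 2.

All cuts are valid, so $\mathrm{LB}\le p^*\le\mathrm{UB}$ throughout.

### 3.3 Theoretical convergence

For comparison, we first record what the usual packing argument (cf. [17]) gives without damping.

**Proposition 1** *Suppose that $Y\subseteq V$ and that the optimal multipliers used have bounded degree and size. Then the procedure of [9] stops after $O(\varepsilon^{-k})$ iterations.*

*Proof* The cuts have a common Lipschitz constant $K>0$ in $y$. The cut made at $y^i$ has value $v(y^i)$ there. At any later trial point its value is at most $\mathrm{LB}<\mathrm{UB}-\varepsilon\le v(y^i)-\varepsilon$. So the trial points are more than $\varepsilon/K$ apart. □

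**Theorem 3** (Iteration bound) *For every $D$ there is a constant $C$, depending only on $D$ and the format of (1), such that the following holds for all $R>0$. In any run of Algorithm 1, at most*

$$
C\,(1+R/\varepsilon)^{k/2}
$$

*iterations return a multiplier of degree at most $D$ and size at most $R$. In particular, if all returned multipliers obey these bounds, the algorithm stops within that many iterations.*

*Proof* Consider only the iterations whose multipliers obey the bounds.

For the feasible ones, apply Theorem 2 with $U=Y\cap V$, $u=v-\varepsilon/2$ and $\tau=\varepsilon/2$. The format of $u$ is bounded in terms of that of (1). Suppose that iterations $i<j$ fall in the same class. The master problem that produced $y^j$ contained the $i$th cut, so

$$
\mathrm{LB}\ \ge\ \varphi_{\tilde\lambda^i}(y^j)\ \ge\ v(y^j)-\varepsilon .
$$

The algorithm then stops at Step 2.1 of iteration $j$. Hence the number of these iterations exceeds the number of classes by at most one.

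For the infeasible ones, apply Theorem 2 to the data $(0,g_I,h_j)$ with $U=Y$, $u\equiv1$ and $\tau=1/2$. If iterations $i<j$ were in the same class, then $\varphi^{\rm feas}_{\tilde\lambda^i}(y^j)\ge1/2$, and $y^j$ would violate the $i$th cut. So each class contains at most one such iteration. Adding the two counts and using $\varepsilon\le1$ completes the proof. □

**Bounded polynomial multipliers** At a fixed degree, an interior Slater point supplies the size bound. Theorem 7 below shows that it does not do so when the degree is unrestricted.

**Corollary 1** *Let $r=0$. Suppose that for each $y\in Y$ some interior point $\bar x$ of $X$ satisfies $g_i(\bar x,y)>0$ for all $i$. If Step 2 returns multipliers of degree at most a fixed $D$, then Algorithm 1 stops after $O(\varepsilon^{-k/2})$ iterations.*

*Proof* Fix $y^0\in Y$. There are a ball $B\subseteq X$, a neighbourhood $W$ of $y^0$ and $c>0$ such that all $g_i\ge c$ on $B\times W$. A multiplier returned at $y\in W$ has $\varphi_\lambda(y)\ge p^*-1$. Therefore

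$$
0\le c\,\sigma_i(x)\le\max_{X\times Y}p-p^*+1\qquad\text{for }x\in B .
$$

On polynomials of degree at most $D$, the maximum norm over $B$ is equivalent to $\|\cdot\|$. Finitely many sets $W$ cover $Y$, so the sizes are bounded independently of $\varepsilon$. Now apply Theorem 3. □

**Several subproblems** Splitting the subproblem into several smaller ones is proposed in [9, Sect. 4]. Consider

$$
\min_{y\in Y}\ \sum_{s=1}^S\pi_sv_s(y),\qquad\pi_s\ge0,\quad\sum_s\pi_s=1,\tag{7}
$$

where each $v_s$ is the value function of a problem (1) and is finite on $Y$. This includes two-stage stochastic programs with finitely many scenarios. In each iteration, obtain a multiplier for every block as in Step 2.1 and damp it. Update $\mathrm{UB}$ with the objective of (7), and let the master problem minimize $\sum_s\pi_s\max_i\varphi_{s,i}(y)$, where $\varphi_{s,i}$ is the $i$th damped cut of block $s$.

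**Theorem 4** *Suppose that all returned multipliers have degree at most $D$ and size at most $R$, where $R\ge\varepsilon$. The procedure for (7) stops after at most $C(R/\varepsilon)^{k/2}$ iterations if $k\ge3$, and after at most $C(R/\varepsilon)\log(2R/\varepsilon)$ iterations if $k=2$. The constant depends only on $D$ and a common bound on the formats of the blocks, and not on $S$.*

*Proof* Suppose that the stopping test of Step 2.1 fails in iterations $2,\dots,N+1$. For these iterations put

$$
e_{s,\nu}=\max\Bigl\{0,\ v_s(y^\nu)-\varepsilon/2-\max_{i<\nu}\varphi_{s,i}(y^\nu)\Bigr\}.
$$

Failure of the test gives $\sum_s\pi_se_{s,\nu}>\varepsilon/2$.

A damped multiplier has size at most $4R$, and the constraints are bounded by $1$. Comparing the first cut of block $s$ with the multiplier returned at $y^\nu$ therefore gives $e_{s,\nu}\le C_1R$, where we take $C_1\ge1$.

For $0<\tau\le C_1R$, apply Theorem 2 to block $s$ with $u=v_s-\varepsilon/2$. Only the first iteration in a class can have $e_{s,\nu}>\tau$, so at most $C_2(R/\tau)^{k/2}$ iterations do. Integrating over $\tau$ and averaging over $s$ yields

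$$
\frac{N\varepsilon}{2}<\int_0^{C_1R}\min\bigl\{N,\ C_2(R/\tau)^{k/2}\bigr\}\,d\tau .
$$

Split the integral at $\tau=RN^{-2/k}$. It is at most $C_3RN^{1-2/k}$ for $k\ge3$, and at most $C_3R(1+\log N)$ for $k=2$. Solving for $N$ gives the result. □

## 4 Worst-case test problems

For a multiplier $\lambda$, put $S_\lambda=\{y\in Y:\varphi_\lambda(y)\ge p^*-\varepsilon\}$. The sets $S_\lambda$ of an $\varepsilon$-certificate cover $Y$, so it suffices to show that each is small.

Inequalities in $x$ that hold throughout $X$ may be added to the examples, for instance to meet the archimedean assumption of [9]. Their multipliers only decrease $L_\lambda$ on $X$, so they do not affect the lower bounds.

**Example 1** Let $T_d$ be the Chebyshev polynomial of degree $d\ge1$. Take $X=[-1,1]^k$, $Y=[0,\tfrac12]^k$ and

$$
f_j(x,y)=T_d(x_j)-y_j,\qquad p(x,y)=\sum_{j=1}^k y_jf_j(x,y).
$$

In the *inequality version* the constraints are $f_j\ge0$, and in the *equality version* they are $f_j=0$. In both versions $v\equiv0$ on $Y$. The constant multipliers $\hat y_1,\dots,\hat y_k$ are optimal at $\hat y$, so the relaxation of order $\lceil d/2\rceil$ is exact for every subproblem. The inequality version satisfies the Slater condition of Corollary 1.

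**Theorem 5** (Lower bounds) *In either version of Example 1, the following hold for every $\varepsilon>0$.*

*(a) Every $\varepsilon$-certificate has at least $(16\varepsilon)^{-k/2}$ members. This remains true if the multipliers of the $f_j$ are arbitrary real functions of $x$.*

*(b) Every $\varepsilon$-certificate in which the multipliers of the $f_j$ have degree less than $d$ has at least $k!\,(8\varepsilon)^{-k}$ members.*

*Proof* Let $\mu_j$ be the multiplier of $f_j$, so that

$$
L_\lambda(x,y)=\sum_j\bigl(y_j-\mu_j(x)\bigr)\bigl(T_d(x_j)-y_j\bigr).\tag{8}
$$

(a) Let $y,y'\in S_\lambda$, and choose $x\in X$ with $T_d(x_j)=(y_j+y_j')/2$ for all $j$. Then $f_j(x,y)=-f_j(x,y')$, so the multipliers cancel:

$$
-2\varepsilon\le L_\lambda(x,y)+L_\lambda(x,y')=-\tfrac12|y-y'|^2 .
$$

Thus $S_\lambda$ lies in a cube of side $2\sqrt\varepsilon$. Since $Y$ has volume $2^{-k}$, the claim follows.

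(b) Given $w\in[-1,1]^k$, write $w_j=\cos\vartheta_j$ and consider the $d^k$ points

$$
x_j=\cos\frac{\vartheta_j+2\pi l_j}{d},\qquad l\in\{0,\dots,d-1\}^k .
$$

All of them satisfy $T_d(x_j)=w_j$. For $0<e<d$, the average of $T_e(x_j)$ over $l_j$ is zero. Hence the average of $\mu_j$ over these points is the constant coefficient $c_j$ of its expansion in products of Chebyshev polynomials. This number does not depend on $w$.

Averaging (8) gives $\varphi_\lambda(y)\le(y-c)\cdot(w-y)$ for every $w\in[-1,1]^k$. With $w_j=y_j-\tfrac12\operatorname{sign}(y_j-c_j)$, we obtain

$$
\varphi_\lambda(y)\le-\tfrac12\sum_j|y_j-c_j| .
$$

So $S_\lambda$ lies in an $\ell_1$-ball of radius $2\varepsilon$, whose volume is $(4\varepsilon)^k/k!$. □

Part (a) matches Theorem 3. It also shows that no finite set of cuts closes the gap exactly. Part (b) matches Proposition 1, and it applies to every relaxation order $\omega$ with $\lceil d/2\rceil\le\omega<d$, because the multipliers then have degree at most $2\omega-d$.

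In the equality version, damping the constant multipliers produces degree at most $d$. The least number of cuts is therefore $\Theta(\varepsilon^{-k})$ when degree $d-1$ is allowed and $\Theta(\varepsilon^{-k/2})$ when degree $d$ is allowed. No larger degree lowers the exponent.

*Remark 1* Both exponents can be approached with a unique optimal $y$. Add $|y|^{2e}$ to the objective of Example 1, where $e\ge2$ is an integer. On a cube of side $k^{-1/2}\varepsilon^{1/(2e)}$ at the origin, the added term is at most $\varepsilon$. For small $\varepsilon$, the same proofs applied to this cube give $\Omega(\varepsilon^{-k/2+k/(2e)})$ in (a) and $\Omega(\varepsilon^{-k+k/(2e)})$ in (b).

*Remark 2* If the cut subtracts the whole Putinar identity, including $\sigma_0$, then the exponent $k$ can persist at every order. Take $p=|x-y|^2$, with $X$ and $Y$ as above and only the constraints $1-x_j^2\ge0$. Whatever exact identity is used at $\hat y$, the cut is

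$$
\min_{x\in X}\{p(x,y)-p(x,\hat y)\}=\min_{x\in X}\,(y-\hat y)\cdot(y+\hat y-2x)\le-\sum_j|y_j-\hat y_j| .
$$

At least $k!\,(4\varepsilon)^{-k}$ such cuts are needed, although the problem is convex.

We next examine the two hypotheses of Theorem 3. The following problem has fixed data, but we solve its subproblems with multipliers that grow as $\varepsilon\to0$.

**Example 2** Let $q\ge1$ be an integer. The subproblem variables are $(x,w)\in[-1,1]^k\times[0,1]$, and $Y=[0,\tfrac12]^k$. Minimize $-w$ subject to

$$
h_0=kw^q-y\cdot(y-x)=0,\qquad h_j=y_j-x_j=0,\quad j=1,\dots,k .
$$

The constraints force $w=0$, so $v\equiv0$.

**Theorem 6** (Dependence on the size) *Every $\varepsilon$-certificate for Example 2 has at least $(16k\varepsilon^q)^{-k/2}$ members. Step 2.1 can be carried out with constant multipliers of size $R=O(\varepsilon^{1-q})$, and Algorithm 1 then takes $\Theta((R/\varepsilon)^{k/2})=\Theta(\varepsilon^{-qk/2})$ iterations.*

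*Proof* Let $y,y'\in S_\lambda$. Take $x=(y+y')/2$, and take $w\in[0,1]$ with $w^q=|y-y'|^2/(4k)$. At $(x,w)$, every constraint has opposite values for $y$ and $y'$. The two values of $L_\lambda$ therefore sum to $-2w$, which forces $w\le\varepsilon$. Hence $S_\lambda$ lies in a cube of side $2(k\varepsilon^q)^{1/2}$, and the lower bound follows.

At $\hat y$, take $t_0=-c$ and $t_j=-c\hat y_j$ with $c=(2/\varepsilon)^{q-1}$. Then $L_\lambda=-w+ckw^q$. This is nonnegative for $w\ge\varepsilon/2$, and at least $-\varepsilon/2$ otherwise. Theorem 3 gives the upper bound. □

For $q=2^s$ with $s\ge1$, repeated squaring replaces $w^q$ by $s$ quadratic equations that do not involve $y$. They can be satisfied at the test point in the proof, so the lower bound is unchanged. Thus a quadratic problem with $s+3$ variables, only one of them a master variable, needs at least $2^{2^{s-1}-2}$ cuts for $\varepsilon=1/2$.

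**Proposition 2** (Dependence on the degree) *Take the equality version of Example 1 with $d=1$. For every $\varepsilon\in(0,1]$ there are optimal multipliers, of size bounded independently of $\varepsilon$, with which Algorithm 1 needs at least $(12\varepsilon)^{-k}$ iterations.*

*Proof* Let $c$ be an even polynomial that closely approximates $\bigl(\tfrac43\max\{|s|,\varepsilon\}\bigr)^{-1/2}$ on $[-2,2]$. Then $b(s)=s\,c(s)^2$ is odd, satisfies $|b|\le1$ on $[-2,2]$, and has $b(\varepsilon)\ge\tfrac12$.

At $\hat y$, use $\mu_j=\hat y_j-b(x_j-\hat y_j)$. By (8), $L_\lambda(\cdot,\hat y)$ is a sum of squares, so $\lambda$ is optimal. Damping subtracts $\kappa_j(x_j-\hat y_j)$ from $\mu_j$, for some $\kappa_j\ge0$.

Let $y\in Y$ have $\delta=|y_j-\hat y_j|>3\varepsilon$ for some $j$. Take $x_j=\hat y_j+\varepsilon\operatorname{sign}(y_j-\hat y_j)$, and $x_i=y_i$ for $i\ne j$. Then

$$
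L_{\tilde\lambda}(x,y)=-\bigl(\delta+b(\varepsilon)+\kappa_j\varepsilon\bigr)(\delta-\varepsilon)<-\varepsilon .
$$

So $S_{\tilde\lambda}$ lies in a cube of side $6\varepsilon$. □

Our last problem shows that Slater's condition cannot replace boundedness, even for termination.

**Example 3** Take $X=[-3,3]$ and $Y=[0,\tfrac12]$. Minimize $p=x^2-y$ subject to

$$
g(x,y)=x^2(x-1)(3-x)-y^2\ge0 .
$$

We have $g(2,y)>0$ for all $y\in Y$. Each set $\{x\in\mathbb R:g(x,y)\ge0\}$ is compact, so the archimedean assumption of [9] holds.

**Theorem 7** (Failure under Slater's condition) *Every subproblem of Example 3 has an exact certificate $p(\cdot,y)-v(y)=\sigma_0+\sigma g(\cdot,y)$ with $\sigma_0,\sigma\in\Sigma^2$. Nevertheless, if $y^1>0$ and $\varepsilon\le1/2$, neither the procedure of [9] nor Algorithm 1 terminates, whatever multipliers are chosen. Every optimal multiplier at $y>0$ has $\max_X\sigma>y^{-2}$.*

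*Proof* At $y=0$ the point $x=0$ is feasible, so $v(0)=0$, with certificate $\sigma_0=x^2$ and $\sigma=0$.

Let $y>0$. Then $g(\cdot,y)$ is negative outside $(1,3)$, positive at $2$, and has exactly one critical point in $(1,3)$. Hence

$$
g(x,y)=(x-a)(b-x)E(x),\qquad 1<a<b<3,
$$

where $E$ is a positive quadratic. It follows that $v(y)=a^2-y>\tfrac12$, and so $p^*=0$.

To construct the certificate, put

$$
\sigma(x)=\frac{2a\,(b-x)^{2l}}{(b-a)^{2l+1}E(a)},\qquad F(x)=\sigma(x)(b-x)E(x).
$$

The function $(b-x)E'(x)/E(x)$ is bounded on $\mathbb R$. Choose the integer $l\ge0$ so that $2l+1$ exceeds its supremum. Then $F$ decreases on $(-\infty,b]$, is nonpositive on $[b,\infty)$, and satisfies $F(a)=2a$. Therefore

$$
\sigma_0:=x^2-a^2-\sigma g(\cdot,y)=(x-a)\bigl(x+a-F(x)\bigr)
$$

is nonnegative on $\mathbb R$. Being univariate, it is a sum of squares.

Now consider any cut $\varphi$, with or without a term $\sigma_0$. Its Lagrangian depends on $y$ only through $-y+\sigma(x)y^2$, so

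$$
\varphi(y)\le\varphi(0)-y+y^2\max_X\sigma .\tag{9}
$$

The maximum of finitely many cuts is thus strictly smaller at small $y>0$ than at $y=0$. No master problem ever selects $y=0$. Hence $\mathrm{UB}>\tfrac12$ and $\mathrm{LB}\le0$ throughout the run, and the stopping test never holds.

Finally, for an optimal multiplier at $y>0$, insert $\varphi(y)=a^2-y$ and $\varphi(0)\le0$ into (9). This gives $y^2\max_X\sigma\ge a^2>1$. □

The last assertion contradicts [9, Corollary 1] at $y^*=0$. The proof given there deduces continuity of the perturbation function from the existence of a Slater point. That step can fail without convexity, as the jump of $v$ at $0$ shows.

## 5 Conclusions and open questions

With feasible subproblems and multipliers of bounded degree and size, the worst-case exponent of the partitioning procedure is $k$. Damping lowers it to $k/2$, and no multipliers that depend on $x$ alone can lower it further. Without the size bound the exponent can be arbitrarily large, and Slater's condition by itself does not ensure termination.

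We have not determined how the constant in Theorem 3 grows with $D$, although Proposition 2 shows that it must be unbounded. For many subproblems, we do not know whether the logarithm in Theorem 4 is needed when $k=2$, or what the best bound independent of $S$ is when $k=1$.
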